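# The Intrinsic Stiffness of Tanh Physics-informed Neural Networks for the Poisson Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit gradient descent (IGD) was proposed for physics-informed neural networks (PINNs) because their loss becomes stiff on multi-scale solutions. We ask how much of this stiffness a better network could remove. We study the Poisson equation $-\Delta u=f$, with the exactly integrated PINN loss and tanh networks of arbitrary depth, width and weights in the standard parametrization. Stiffness is measured by the largest Gauss–Newton eigenvalue, which is the largest Hessian eigenvalue at zero loss.

In one dimension, we prove that the least stiffness at which a solution with $|u|\le M$ can be approximated is comparable to $1+\|f\|_{L^2}$, with constants depending only on $M$. The upper bound uses networks whose size depends on the accuracy. Consequently, gradient descent with learning rate $\alpha$ can converge to a zero-loss network, from a set of initializations of positive measure, only if $\|f\|_{L^2}\le10/\alpha$. For small $\alpha$ and $|u|\le M$, this threshold is sharp up to a constant and an arbitrarily small perturbation of the data. IGD converges locally with no such threshold.

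For solutions of frequency $K$, the least stiffness has order $K^2$ in one dimension, and also in two dimensions up to a logarithm. One hidden layer needs order at least $K^3$ in one dimension. Polynomial growth is unavoidable in every dimension.

## 1 Introduction

Gradient descent (GD) minimizes a loss $L(\theta)$ by the iteration

$$\theta_{n+1}=\theta_n-\alpha\nabla L(\theta_n). \tag{1}$$

This is the explicit Euler scheme for the gradient flow. It is unstable at a minimizer whose Hessian has an eigenvalue above $2/\alpha$. The implicit Euler scheme, or implicit gradient descent (IGD), avoids this restriction. We use its proximal form

$$\theta_{n+1}\in\arg\min_\theta\Big\{\tfrac12|\theta-\theta_n|^2+\alpha L(\theta)\Big\}. \tag{2}$$

Physics-informed neural networks (PINNs) solve a differential equation by minimizing its residual (Raissi, Perdikaris, and Karniadakis 2019). Wang, Teng, and Perdikaris (2021) observed that this loss becomes stiffer as the solution becomes more oscillatory. Li, Chen, and Huang (2023) added $0.1\sin(50\pi x)$ to the solution of a Poisson problem and saw the largest Hessian eigenvalue rise from $1.1\times10^4$ to $4.6\times10^8$. This led them to propose implicit training.

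Such measurements concern particular networks. One function can be approximated by many networks, whose Hessians differ enormously. If some wider, deeper or better scaled network were not stiff, then the difficulty would lie in network design, and an explicit method could suffice.

We therefore minimize stiffness over all tanh networks. The minimum depends only on the solution. For the one-dimensional Poisson equation and solutions of bounded amplitude, we show that it is equivalent to one plus a Sobolev norm.

### 1.1 Contributions

All results concern the Poisson equation on the unit cube, the integrated loss (3), and tanh networks in the standard parametrization.

- **Stiffness is unavoidable.** In one dimension, the largest Gauss–Newton eigenvalue of every network is at least $\|u_\theta''\|_{L^2}/5$. There is no assumption on depth, width or weights. We also bound the full Hessian, with a correction for the residual (Theorem 1).
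- **The bound is sharp.** In every dimension, a solution with $|u|\le M$ can be approximated arbitrarily well in $H^2$ by deep networks whose Gauss–Newton trace is $O(1+\|u\|_{H^2})$. The constant does not depend on the accuracy (Theorem 2).
- **The learning rate defines a Sobolev ball.** In one dimension, the solutions that GD can reach exactly satisfy $\|u''\|_{L^2}\le10/\alpha$. For small $\alpha$, their closure contains all $u$ with $|u|\le M$ and $\|u''\|_{L^2}\le c_M/\alpha$. For IGD the closure is all of $H^2$ (Theorem 3).
- **Growth with the frequency.** At frequency $K$, the least stiffness has order $K^2$ for $d=1$, and lies between $cK^2/\log K$ and $CK^2$ for $d=2$. It is at least a power of $K$ for every $d$. One hidden layer needs at least $cK^3$ for $d=1$ (Theorem 4).

### 1.2 Related Work

**Gradient descent.** Wu, Ma, and E (2018) studied how stability selects minimizers. Mulayoff, Michaeli, and Soudry (2021) turned this into a statement about functions: stable two-layer ReLU interpolants have a weighted $L^1$ norm of the second derivative of order at most $1/\alpha$. Nacson et al. (2023) treated multivariate inputs, gave upper bounds on the least sharpness, and proved a depth separation. Liang et al. (2025) removed the interpolation assumption in that setting.

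These works are the closest precedents for ours. We take from them the function-space question and the idea of balancing inner against outer parameters. Their function-space bounds concern regression with one hidden layer and use the homogeneity of ReLU. For deep networks, Ma and Ying (2021) bound input derivatives by flatness, with a factor involving the first-layer weights. Mulayoff and Michaeli (2020) describe the flattest minima of deep linear networks. We know of no earlier matching bounds on the least sharpness of a function over nonlinear networks of all depths and widths.

**PINNs.** De Ryck et al. (2024) and Rathore et al. (2024) relate the conditioning of the loss to the differential operator and the tangent kernel of a given network. Jin and Wu (2026) estimate the extreme eigenvalues of a limiting Gram matrix for the Poisson equation. These results do not minimize over the networks that represent a solution.

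Li, Chen, and Huang (2023) prove convergence of IGD for wide two-layer regression networks. Xu et al. (2024) extend this to two-layer PINNs with an arbitrary learning rate. Our lower bounds supply the complementary statement that no choice of tanh network frees the explicit method from its step restriction.

### 1.3 Organization of the paper

Section 2 defines the intrinsic stiffness and gives the identity behind the lower bounds. Section 3 states the main theorems. Section 4 treats multi-scale solutions, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Physics-informed neural networks

Let $\Omega=(0,1)^d$, let $u^*\in H^2(\Omega)$ be the solution, and put $f=-\Delta u^*$. Define

$$\langle v,w\rangle_E=\int_\Omega\Delta v\,\Delta w+\int_{\partial\Omega}vw .$$

For $d=1$, the boundary integral is the sum over the two endpoints. The PINN loss is

$$L(\theta)=\frac12\int_\Omega|\Delta u_\theta+f|^2+\frac12\int_{\partial\Omega}|u_\theta-u^*|^2=\frac12\|u_\theta-u^*\|_E^2 . \tag{3}$$

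A *tanh network* with $D\ge1$ hidden layers has the form

$$h^0=x,\qquad h^\ell=\tanh(W^\ell h^{\ell-1}+b^\ell),\qquad u_\theta=a_0+a\cdot h^D .$$

The widths are arbitrary, and $\theta$ consists of all weights and biases. The Gauss–Newton matrix is $\mathbf G_{ik}(\theta)=\langle\partial_{\theta_i}u_\theta,\partial_{\theta_k}u_\theta\rangle_E$. We write

$$S(\theta)=\lambda_{\max}(\mathbf G(\theta)),\qquad \lambda(\theta)=\lambda_{\max}(\nabla^2L(\theta)),\qquad \rho(\theta)=\sqrt{2L(\theta)} .$$

At zero loss, $S=\lambda$. The output bias gives $S,\lambda\ge\|1\|_E^2=2d$ at every $\theta$.

The *intrinsic stiffness* of $u^*$ is

$$\Lambda(u^*)=\lim_{\varepsilon\downarrow0}\ \inf\big\{S(\theta):\ \|u_\theta-u^*\|_{H^2}\le\varepsilon\big\},$$

where the infimum runs over all tanh networks.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$ unless stated otherwise.

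### 2.2 Heuristic examples with stiffness

Let $d=1$ and $u^*=\sin(Kx)$.

**A linear model.** The model $a\,u^*$ has curvature $\|u^*\|_E^2\asymp K^4$ in its parameter $a$. Replacing the feature $u^*$ by $\eta u^*$ multiplies the curvature by $\eta^2$. Thus the differential operator alone forces no lower bound.

**One neuron.** Now consider $a\tanh(\eta u^*+b)$ near $a=1/\eta$ and $b=0$. The curvature in $a$ is again about $\eta^2K^4$, but the curvature in $b$ is at least about $\eta^{-2}$. The best compromise is $K^2$.

Our results show that this compromise describes the whole class of deep tanh networks.

### 2.3 An identity for the last hidden layer

Write $h=h^D$ and $b=b^D$. The derivatives of the network in the output weights and in the last hidden biases are

$$\partial_{a_j}u_\theta=h_j,\qquad \delta_j:=\partial_{b_j}u_\theta=a_j(1-h_j^2).$$

Differentiating in $x$ gives $\nabla\delta_j=-2a_jh_j\nabla h_j$. Therefore

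$$a_j\nabla h_j=\delta_j\nabla h_j-\tfrac12h_j\nabla\delta_j . \tag{4}$$

The left sides sum to $\nabla u_\theta$. The right sides contain only parameter derivatives of the network and their spatial derivatives. No weight appears as a separate factor.

The PINN loss controls these quantities. For a vector-valued function $p$, put $[p]=\sup_{|v|=1}\|v\cdot p\|_E$. Restricting $\mathbf G$ to the $a$-block and the $b$-block gives

$$[h]^2\le S,\qquad[\delta]^2\le S . \tag{5}$$

## 3 Stiffness and training dynamics analysis of GD/IGD

**Stiffness.** The first theorem holds for every network.

**Theorem 1.** *Let $d=1$. Every tanh network satisfies:*

*(a) $\|u_\theta''\|_{L^2}\le5S$.*

*(b) $\|f\|_{L^2}\le5\lambda\,(1+15\rho)$.*

*(c) If $\nabla L(\theta)=0$, then $\|f\|_{L^2}\le C\big(\lambda+\rho\sqrt{\lambda\log\lambda}\big)$.*

The proof uses only the last hidden layer. The earlier layers may therefore be replaced by any smooth feature map, such as one with Fourier features.

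A matching upper bound must control every parameter in every layer, uniformly in the accuracy.

**Theorem 2.** *Let $d\ge1$ and $u^*\in H^2(\Omega)$, with $|u^*|\le M$. For every $\varepsilon>0$ there is a tanh network such that*

$$\|u_\theta-u^*\|_{H^2}\le\varepsilon,\qquad S(\theta)\le\operatorname{tr}\mathbf G(\theta)\le C_{d,M}\big(1+\|u^*\|_{H^2}\big).$$

*Its depth and widths depend on $u^*$ and $\varepsilon$. Together with Theorem 1(a), this gives for $d=1$*

$$\max\big\{2,\ \tfrac15\|f\|_{L^2}\big\}\le\Lambda(u^*)\le C_M\big(1+\|f\|_{L^2}\big).$$

**Training dynamics.** Call $u^*$ *reachable* by GD at learning rate $\alpha$ if, for some depth and widths, the iterates (1) for the loss (3) converge to a zero of $L$ from a set of initializations of positive Lebesgue measure. Let $\mathcal R_{\rm GD}(\alpha)$ be the closure in $H^2$ of the reachable solutions. Define $\mathcal R_{\rm IGD}(\alpha)$ in the same way from (2).

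**Theorem 3.** *Let $d=1$.*

*(a) For every $\alpha>0$,*

$$\mathcal R_{\rm GD}(\alpha)\subset\{u:\|u''\|_{L^2}\le10/\alpha\},\qquad \mathcal R_{\rm IGD}(\alpha)=H^2(0,1).$$

*(b) For every $M$ there is $c_M>0$ such that, for $0<\alpha\le c_M$,*

$$\{u\in H^2:\ |u|\le M,\ \|u''\|_{L^2}\le c_M/\alpha\}\subset\mathcal R_{\rm GD}(\alpha).$$

*(c) Fix $u^*$, the depth, the widths and $0<\alpha\le1$. For almost every initialization, if GD converges to a point $\theta_\infty$, then $\alpha\|f\|_{L^2}\le10(1+15\rho(\theta_\infty))$. If moreover $\alpha\|f\|_{L^2}\ge C$, then*

$$L(\theta_\infty)\ge\frac{c\,\alpha\,\|f\|_{L^2}^2}{\log(2/\alpha)} .$$

Reachability is a local property. The theorem makes no claim that either method succeeds from a typical initialization, or about the cost of solving (2).

**The role of the activation.** Logistic networks represent the same functions as tanh networks, but their intrinsic stiffness is $2d$ for every solution (see the remark after Lemma 1). A saturated logistic neuron can have output near $0$, whereas a saturated tanh neuron has output near $\pm1$. The restriction on the activation in Theorem 1 therefore cannot simply be dropped.

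## 4 Results for multi-scale solutions

### 4.1 Dependence on the frequency

Fix $u_0\in C^2(\overline\Omega)$ and let

$$u_K(x)=u_0(x)+0.1\prod_{i=1}^d\sin(Kx_i).$$

Both multi-scale Poisson examples of Li, Chen, and Huang (2023) have this form. Since $\|u_K\|_E\asymp K^2$, the condition $\rho\le cK^2$ below asks only for a fixed relative accuracy.

**Theorem 4.** *Let $u^*=u_K$, with $K$ sufficiently large. Then $\Lambda(u_K)\le CK^2$. Every tanh network with $\rho\le cK^2$ satisfies:*

*(a) $S\ge cK^2$, if $d=1$.*

*(b) $S\ge cK^3$, if $d=1$ and the network has one hidden layer.*

*(c) $S\ge cK^2/\log K$, if $d=2$.*

*(d) $S\ge cK^\sigma$, if $d\ge3$, for any fixed $0<\sigma<\min\{4/3,\ 8/(d+2)\}$.*

*The constants and the threshold for $K$ depend only on $d$, $u_0$ and $\sigma$.*

In one dimension, depth thus reduces the least stiffness by a factor of order at least $K$, but no depth takes it below order $K^2$.

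### 4.2 The 1D Poisson example

For $u^*=\sin(2\pi x)+0.1\sin(50\pi x)$, we have $\|f\|_{L^2}>1740$, and hence $\Lambda(u^*)>348$. Li, Chen, and Huang (2023) ran their implicit method on this problem with $\alpha=0.1$. At that learning rate, Theorem 3(c) shows that GD on the loss (3) either fails to converge or ends with $L>1/2$. This holds for every depth and width and almost every initialization.

The number $348$ is a guarantee over all networks. A particular trained network can be far stiffer, as theirs was.

## 5 Conclusion

Multi-scale Poisson problems are stiff for every tanh PINN that solves them accurately. In one dimension and for bounded amplitude, the least stiffness is comparable to $1+\|f\|_{L^2}$. This determines, up to constants and closure, which solutions GD can reach at a small fixed learning rate. The implicit step removes the restriction.

Our construction establishes a limit and is not a practical architecture. The exact order at fixed depth and in dimensions $d\ge2$ remains open. We have not treated a fixed finite set of collocation points, adaptive optimizers, or GD trajectories that do not converge.

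# Appendix

We use the following Gagliardo–Nirenberg inequalities on $\Omega$ (Nirenberg 1959). The second is for $d=1$.

$$\|\nabla v\|_{L^4}^2\le C\|v\|_\infty\|v\|_{H^2},\qquad \|v'\|_\infty^3\le C\|v\|_\infty\|v\|_{H^2}^2 . \tag{6}$$

## A Proof of Theorem 1

Let $\mathcal K$ be the Dirichlet Green function of $(0,1)$. Every $v\in H^2$ satisfies

$$v(x)=(1-x)v(0)+xv(1)-\int_0^1\mathcal K(x,t)v''(t)\,dt .$$

Here $\int\mathcal K^2dt=x^2(1-x)^2/3$ and $\int(\partial_x\mathcal K)^2dt\le1/3$. Cauchy–Schwarz gives $|v(x)|\le\|v\|_E$ and $|v'(x)|\le\sqrt{7/3}\,\|v\|_E$. In particular, the $E$-norm and the $H^2$-norm are equivalent. Applying these bounds to every unit projection of a vector-valued function $p$, we obtain

$$|p(x)|\le[p],\qquad|p'(x)|\le\sqrt{7/3}\,[p]. \tag{7}$$

**Part (a).** For vector-valued $p$ and $q$, write

$$p(x)\cdot q''(x)=p(0)\cdot q''(x)+\int_0^1\mathbf 1_{t<x}\,p'(t)\cdot q''(x)\,dt .$$

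For a constant vector $v$, we have $\|v\cdot q''\|_{L^2}\le|v|[q]$. Minkowski's inequality and (7) therefore give

$$\|p\cdot q''\|_{L^2}\le\big(1+\sqrt{7/3}\big)[p][q].$$

Summing (4) over $j$ and differentiating yields

$$u_\theta''=\delta\cdot h''+\tfrac12\,\delta'\cdot h'-\tfrac12\,h\cdot\delta'' .$$

Hence

$$\|u_\theta''\|_{L^2}\le\Big(\tfrac32\big(1+\sqrt{7/3}\big)+\tfrac76\Big)[h][\delta]\le5[h][\delta]. \tag{8}$$

Now apply (5).

**Part (b).** Put $r=u_\theta-u^*$, so that $\|r\|_E=\rho$. The network is linear in $a$, so $[h]^2\le\lambda$. Mixed second derivatives of $u_\theta$ in $b$ vanish, and $\partial_{b_j}^2u_\theta=-2h_j\delta_j$. The $b$-block of the Hessian is thus the quadratic form

$$v\mapsto\|v\cdot\delta\|_E^2-2\sum_jv_j^2\langle r,h_j\delta_j\rangle_E .$$

It follows that

$$[\delta]^2\le\lambda+2\max_j|\langle r,h_j\delta_j\rangle_E| . \tag{9}$$

For scalar functions, the product rule and (7) give $\|pq\|_E\le(2+14/3)\|p\|_E\|q\|_E$. Therefore $[\delta]^2\le\lambda+14\rho\sqrt\lambda\,[\delta]$, which implies $[\delta]\le\sqrt\lambda(1+14\rho)$. Combine this with (8), $\|f\|_{L^2}\le\|u_\theta''\|_{L^2}+\rho$ and $\lambda\ge2$.

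**Part (c).** Fix $j$ and put $y=h_j$ and $q=1-y^2$. At a critical point, $r$ is $E$-orthogonal to $1$ and to $y$. Thus

$$\langle r,h_j\delta_j\rangle_E=-a_j\langle r,\ y^3-y(0)^3\rangle_E .$$

We claim that

$$\|y^3-y(0)^3\|_E\le C\sqrt{\log\lambda}\,\|q\|_E . \tag{10}$$

We have $(y^3)'=-\frac32yq'$ and $(y^3)''=-\frac32(yq''+y'q')$. Since $|y|\le1$, it suffices to bound $\|y'q'\|_{L^2}$. With $\eta=\lambda^{-2}\le1/4$,

$$(y'q')^2=\frac{(q')^4}{4(y^2+\eta)}+\frac{\eta\,(y'q')^2}{y^2+\eta}. \tag{11}$$

Note that $|\log(y^2+\eta)|\le2\log\lambda$. Integration by parts, (6) and $|q|\le1$ give

$$\int_0^1\frac{(q')^4}{y^2+\eta}=-\int_0^1(q')^3\big(\log(y^2+\eta)\big)'\le C\log\lambda\,\big(\|q'\|_\infty^3+\|q'\|_{L^4}^2\|q''\|_{L^2}\big)\le C\log\lambda\,\|q\|_E^2 .$$

By (7), the second term in (11) is at most $4\eta(y')^4\le C$. This suffices if $\|q\|_E\ge1/2$. Otherwise $y^2\ge1/2\ge\eta$ everywhere, and the second term is at most the first. This proves (10).

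Since $|a_j|\|q\|_E\le[\delta]$, inequalities (9) and (10) give $[\delta]\le\sqrt\lambda+C\rho\sqrt{\log\lambda}$. We conclude from (8) as in part (b). ∎

## B Proof of Theorem 2

We first approximate the solution by a shallow network, which we make insensitive to its parameters by duplicating neurons. A wide tanh layer, however, makes the weights that read it sensitive. We therefore pass the signal through a long chain of nearly identical maps, along which the width decreases geometrically. Each map encodes the signal in four neurons and decodes it with little sensitivity to them, as in an error-correcting code. This makes the total cost of the chain summable.

**Exponential networks.** An *exponential network* has the form

$$y^0=x,\qquad y^\ell=\exp(A^\ell y^{\ell-1}+\beta^\ell)\in\mathbb R^{m_\ell},\qquad U=A^{D+1}y^D+\beta^{D+1}.$$

The *sensitivity* of layer $\ell$ is $s_\ell=\sum_j\|\partial U/\partial\beta_j^\ell\|_{H^2(\Omega)}$. By Lemma 1 below, for any numbers $N_\ell\ge m_\ell$ and $N_0=1$, the function $U$ is an $H^2$-limit of tanh networks with

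$$\operatorname{tr}\mathbf G\le C\Big(N_D+\sum_{\ell=1}^Ds_\ell^2\,\frac{N_{\ell-1}}{N_\ell}\Big). \tag{12}$$

**Relays.** For $R\ge2$, put $\xi=(1,-R,R,2R)$. For a function $g$ on $\mathbb R^4$, write $\bar g(v)=g(v\xi)$, where $v\in I=[-2,2]$. A *relay* is a function

$$Y(z)=Y_0+\sum_{i=1}^mg_i(z),$$

where $Y_0$ is a constant and each $g_i$ is a constant times the exponential of a linear form in $e^{z_1},\dots,e^{z_4}$. Thus $\bar Y$ is computed by two exponential layers: an *encoder* with four neurons and a *decoder* with $m$ neurons. Lemma 2 below provides the relays we need.

**Step 1: reductions.** Multiplying the output layer by $M\ge1$ multiplies $\operatorname{tr}\mathbf G$ by at most $M^2$. We may therefore take $M=1$. Dilation about the center of the cube, followed by mollification, preserves the bound $|u^*|\le1$. So we may also take $u^*\in C^\infty(\overline\Omega)$. Put $F=1+\|u^*\|_{H^2}$.

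Suppose that $V\in C^2(\overline\Omega)$, $|V|\le2$ and $\|V\|_{H^2}\le CF$. The chain rule and (6) give

$$\|g\circ V\|_{H^2}\le C\big(\|g\|_{C^0}+F\|g'\|_{C^1}\big), \tag{13}$$

where the norms of $g$ are taken on the range of $V$.

**Step 2: the chain.** For $k\ge1$, let $Y_k$ be the relay of Lemma 2 with

$$R_k=2k^3,\qquad\tau_k=\frac{\tau_*}{FR_kk^2},$$

where $\tau_*$ is a small absolute constant. Put $\psi_k=\bar Y_k$. Since $\psi_k(0)=0$ and $\psi_k'=\sum_j\xi_j\overline{\partial_jY_k}$, Lemma 2(i) gives

$$\|\psi_k-\mathrm{id}\|_{C^3(I)}\le\frac{C\tau_*}{Fk^2}.$$

Let $\Psi_{i,k}=\psi_i\circ\dots\circ\psi_k$, with $\Psi_{k+1,k}=\mathrm{id}$, and let $J=[-7/4,7/4]$. If $\tau_*$ is small enough, these maps are defined on $J$ and

$$\|\Psi_{i,k}-\mathrm{id}\|_{C^3(J)}\le\frac1{8F}. \tag{14}$$

This follows by downward induction on $i$. If (14) holds for $i+1$, then

$$\Psi_{i,k}-\Psi_{i+1,k}=(\psi_i-\mathrm{id})\circ\Psi_{i+1,k}$$

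has $C^3(J)$-norm at most $C\tau_*/(Fi^2)$. These increments sum to at most $1/(8F)$.

**Step 3: the first layer.** By the Arzelà–Ascoli theorem, a subsequence of $\Psi_{1,n}$ converges in $C^2(J)$ to a map $\Psi$ with $\|\Psi-\mathrm{id}\|_{C^2}\le1/8$. The function $V^*=\Psi^{-1}\circ u^*$ lies in $C^2(\overline\Omega)$ and satisfies $|V^*|\le9/8$. By (13), $\|V^*\|_{H^2}\le CF$.

Polynomials in $e^{x_1},\dots,e^{x_d}$ are dense in $C^2(\overline\Omega)$. Hence there is an exponential network $V=\sum_iV_i$ with one hidden layer such that

$$|V|\le3/2,\qquad\|V\|_{H^2}\le CF,\qquad\|\Psi\circ V-u^*\|_{H^2}<\varepsilon/2 .$$

Here $V_i$ is the contribution of neuron $i$. The network $V$ does not depend on $n$.

The function $U_n=\Psi_{1,n}\circ V$ is an exponential network with $2n+1$ hidden layers. Relay $1$ is nearest to the output. For large $n$ in the subsequence, $\|U_n-u^*\|_{H^2}<\varepsilon/2$.

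**Step 4: sensitivities.** The derivative of $U_n$ in a first-layer bias is $(\Psi_{1,n}'\circ V)V_i$. By (14), the sensitivity $s_1$ is bounded independently of $n$.

The derivative of $U_n$ in a bias of relay $k$ is

$$\big(\Gamma\cdot(\varphi\circ\Psi_{k+1,n})\big)\circ V,\qquad\Gamma=\Psi_{1,k-1}'\circ\Psi_{k,n}.$$

Here $\varphi=\overline{\partial_jY_k}$ for encoder neuron $j$, and $\varphi=\bar g_i$ for decoder neuron $i$. On $[-3/2,3/2]$, inequality (14) gives $|\Gamma|\le2$ and $\|\Gamma'\|_{C^1}\le C/F$. By (13), this derivative has $H^2$-norm at most

$$C\big(\|\varphi\|_{C^0(I)}+F\|\varphi'\|_{C^1(I)}\big).$$

Lemma 2 then bounds the sensitivities of the two layers of relay $k$:

$$s_k^{\rm enc}\le C\big(R_k^{-1}+F\tau_k\big)\le Ck^{-3},\qquad s_k^{\rm dec}\le C\big(\log(R_k/\tau_k)+F\big)\le CkF .$$

**Step 5: widths.** Decoder $k$ has at most $CR_k^{15}/\tau_k\le CFk^{50}$ neurons. Choose

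$$N_k^{\rm enc}=C_0\,2^kk^{-4},\qquad N_k^{\rm dec}=C_0F\,2^k,\qquad N_1=C_0F\,2^{n+1}.$$

For a large absolute constant $C_0$, the first two numbers exceed the corresponding neuron counts for every $k$. For large $n$, the number $N_1$ exceeds both $s_1^2$ and the size of the first layer.

Decoder $k$ contributes at most $Ck^2F^2/(Fk^4)$ to the sum in (12). Encoder $k$ contributes at most $Ck^{-6}\cdot2Fk^4$. The first layer contributes at most $1$, and the last hidden layer has $N_D=2C_0F$. Thus

$$\operatorname{tr}\mathbf G\le C\Big(1+F+F\sum_{k\ge1}k^{-2}\Big)\le CF .$$

Lemma 1 gives a tanh network with this bound within $\varepsilon/2$ of $U_n$.

Finally, for $d=1$ we have $\|u^*\|_{H^2}\le C(M+\|f\|_{L^2})$. This gives the upper bound on $\Lambda$. The lower bound follows from Theorem 1(a) and $S\ge2$. ∎

### B.1 Some lemmas in the proof of Theorem 2

**Lemma 1.** *Let $U$ be an exponential network, let $N_\ell\ge m_\ell\ge1$, and let $N_0=1$. Then $U$ is a limit in $C^2(\overline\Omega)$ of tanh networks satisfying (12), with $C$ depending only on $d$.*

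*Proof.* For $\eta>0$, put $e_\eta(z)=e^z/(1+\eta e^z)$. Then

$$\tanh\big(\tfrac12(z+\log\eta)\big)=-1+2\eta\,e_\eta(z).$$

Let $U_\eta$ be the network $U$ with $\exp$ replaced by $e_\eta$. As $\eta\to0$, we have $e_\eta\to\exp$ locally uniformly with all derivatives. So $U_\eta$ and its bias derivatives converge in $C^2(\overline\Omega)$ to those of $U$.

Replace neuron $j$ of layer $\ell$, with preactivation $z$, by

$$n_j=1+\big\lfloor N_\ell\,\|\partial U/\partial\beta_j^\ell\|_{H^2}/s_\ell\big\rfloor$$

identical tanh neurons with preactivation $\frac12(z+\log\eta)$. Take $n_j=1$ if $s_\ell=0$. The next layer reads $e_\eta(z)$ as the average of $(1+h)/(2\eta)$ over the outputs $h$ of these copies. This defines a tanh network that computes $U_\eta$, and its layer $\ell$ has at most $2N_\ell$ neurons.

The derivative in the bias of one copy is $2n_j^{-1}\partial U_\eta/\partial\beta_j^\ell$. The derivative in an incoming weight is this function times the source activation. Every hidden activation tends to $-1$ in $C^2(\overline\Omega)$. In the first layer, the sources are the coordinates $x_i$.

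Since $\|\cdot\|_E\le C\|\cdot\|_{H^2}$, the limiting contribution of layer $\ell$ to $\operatorname{tr}\mathbf G$ is at most

$$CN_{\ell-1}\sum_j\frac{\|\partial U/\partial\beta_j^\ell\|_{H^2}^2}{n_j}\le C\,s_\ell^2\,\frac{N_{\ell-1}}{N_\ell}.$$

The limiting contribution of the output layer is at most $2d(1+2N_D)$. Thus (12) holds for all small $\eta$. ∎

*Remark.* The logistic function at $z+\log\eta$ equals $\eta e_\eta(z)$, which tends to $0$. For a logistic network with one hidden layer, the same construction gives a limiting trace of at most $2d+Cs_1^2/N_1$. Letting $N_1\to\infty$ proves the claim at the end of Section 3.

**Lemma 2.** *Let $R\ge2$ and $0<\tau\le1$. There is a relay $Y$ with $Y(0)=0$ and $m\le CR^{15}/\tau$ that has the following properties, with absolute constants.*

*(i) There are numbers $\kappa_1,\dots,\kappa_4$ such that*

$$|\kappa_j|\le C/R,\qquad\sum_j\xi_j\kappa_j=1,\qquad\|\overline{\partial_jY}-\kappa_j\|_{C^2(I)}\le\tau .$$

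*(ii) $\sum_i\|\bar g_i\|_{C^0(I)}\le C\log(R/\tau)$ and $\sum_i\|\bar g_i'\|_{C^1(I)}\le C$.*

*Proof.* **A bump function.** Put $\xi_0=0$ and $\gamma_j=\prod_{i\ne j}(\xi_j-\xi_i)^{-1}$, with indices in $\{0,\dots,4\}$. Then

$$\gamma_1=\frac1{(R^2-1)(2R-1)}\asymp R^{-3},\qquad|\gamma_j|\le CR^{-4}\quad(j=2,3,4).$$

The function $\phi(s)=\sum_{j=0}^4\gamma_je^{\xi_js}$ is a fourth divided difference of an exponential. By the Hermite–Genocchi formula (de Boor 2005), with $\Sigma$ the standard 4-simplex,

$$\phi(s)=s^4\mu(Rs),\qquad\mu(y)=\int_\Sigma\exp\Big(\frac yR\sum_{j=0}^4t_j\xi_j\Big)dt .$$

The number $\sum_jt_j\xi_j/R$ lies in $[-1,2]$. It is negative when $t_2>2/3$ and positive when $t_4>2/3$. Hence $\mu\ge c$ on $\mathbb R$, $\mu\le C$ on $[-1,1]$, and $|\mu^{(n)}|\le2^n\mu$.

Set

$$w=R^{-3},\qquad B(s)=\exp\big(-w^{-4}\phi(s)\big),\qquad Z=\int_{\mathbb R}e^sB(s)\,ds .$$

Then $B(wy)=e^{-\Theta(y)}$, where $\Theta(y)=y^4\mu(Rwy)$. We have $\Theta\ge cy^4$ everywhere, $\Theta\le C$ on $[-1,1]$, and $|\Theta^{(n)}|\le C(1+\Theta)$ for $n\le4$. Since $|\xi_jw|\le1$, it follows that

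$$Z\ge cw,\qquad\Big|\frac{d^n}{ds^n}\big(e^{\xi_js}B(s)\big)\Big|\le Cw^{-n}e^{-|s|/w}\quad(0\le j,n\le4). \tag{15}$$

**Two families of decoder neurons.** For $t\in\mathbb R$, define

$$p_t(z)=-\exp\big(-e^{z_1+t}\big),\qquad q_t(z)=\frac{w^4}{\gamma_1Z}\exp\Big(-w^{-4}\Big(\gamma_0+\sum_{j=1}^4\gamma_je^{z_j+\xi_jt}\Big)\Big).$$

The first family recovers the signal from $e^{z_1}$. The second moves the sensitivity from $z_1$ to the other three coordinates.

Direct differentiation gives $\overline{\partial_j(p_t+q_t)}(v)=\zeta_j(v+t)$, where

$$\zeta_j(s)=\mathbf 1_{j=1}\exp(s-e^s)-\frac{\gamma_j}{\gamma_1Z}\,e^{\xi_js}B(s).$$

Let $\kappa_j=\int_{\mathbb R}\zeta_j$. Then $\kappa_1=1-1=0$, and (15) gives $|\kappa_j|\le C/R$ for $j\ge2$. The function $\sum_j\xi_j\zeta_j$ is the derivative of

$$-\exp(-e^s)+\frac{w^4}{\gamma_1Z}B(s),$$

whose limits at $-\infty$ and $+\infty$ are $-1$ and $0$. Hence $\sum_j\xi_j\kappa_j=1$. By (15), we also have $|\zeta_j^{(n)}(s)|\le Cw^{-5}e^{-|s|}$ for $n\le4$.

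**Quadrature.** Let $X=C_1w^{-5}/\tau$ and $T=\log X$, with $C_1$ a large absolute constant. Divide $[-T,T]$ into $\lceil2T\sqrt X\rceil$ equal intervals, of length $\ell\le X^{-1/2}$. Summing over their midpoints $t$, put

$$Y=Y_0+\ell\sum_t(p_t+q_t),$$

with $Y_0$ chosen so that $Y(0)=0$. The terms $g_i$ are the functions $\ell p_t$ and $\ell q_t$. Their number is at most $CX\le CR^{15}/\tau$.

For $v\in I$ and $n\le2$, the error bound for the midpoint rule and the decay of $\zeta_j$ give

$$\Big|\ell\sum_t\zeta_j^{(n)}(v+t)-\int_{\mathbb R}\zeta_j^{(n)}\Big|\le Cw^{-5}\big(\ell^2+e^{-T}\big)\le\frac{C\tau}{C_1}.$$

The integral equals $\kappa_j$ for $n=0$ and vanishes for $n=1,2$. This proves (i).

For (ii), note that $|\bar p_t|\le1$ and $\|\bar p_t'\|_{C^1(I)}\le Ce^{-|t|}$. By (15),

$$\|\bar q_t\|_{C^2(I)}\le C\,\frac{w^4}{\gamma_1Z}\,w^{-2}e^{-|t|}\le CR^3w\,e^{-|t|}=Ce^{-|t|}.$$

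Since $\ell\sum_te^{-|t|}\le C$ and $\ell\sum_t1=2T\le C\log(R/\tau)$, part (ii) follows. ∎

## C Proof of Theorem 3

We use Lemma 3 below.

**Part (a).** Suppose that $u^*$ is reachable by GD. By Lemma 3(i), some zero $\theta$ of $L$ has $S=\lambda\le2/\alpha$. Since $u_\theta=u^*$, Theorem 1(a) gives $\|(u^*)''\|_{L^2}\le10/\alpha$. This bound passes to the closure.

By Lemma 3(ii), every function computed by a tanh network is reachable by IGD. These functions are dense in $H^2(0,1)$ by Theorem 2.

**Part (b).** If $c_M$ is small enough, Theorem 2 approximates each function in the stated set by networks with $\alpha S(\theta)<2$. Each such $\theta$ is a zero of the loss whose solution is $u_\theta$. By Lemma 3(ii), $u_\theta$ is reachable.

**Part (c).** A limit $\theta_\infty$ of GD is a critical point. By Lemma 3(i), $\lambda(\theta_\infty)\le2/\alpha$ outside a null set of initializations. The first claim follows from Theorem 1(b). Theorem 1(c) gives

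$$\|f\|_{L^2}\le C/\alpha+C\rho(\theta_\infty)\sqrt{\log(2/\alpha)/\alpha}.$$

If $\alpha\|f\|_{L^2}$ is large enough, the first term on the right is at most $\|f\|_{L^2}/2$. Rearranging and squaring gives the second claim. ∎

### C.1 A lemma in the proof of Theorem 3

The arguments are standard. Part (i) follows Lee et al. (2016), and part (ii) follows Absil, Mahony, and Andrews (2005) and Attouch and Bolte (2009). We include them because we need every learning rate.

**Lemma 3.** *Fix the architecture, $u^*$ and $\alpha>0$.*

*(i) The initializations from which GD converges to a point with $\lambda>2/\alpha$ form a null set.*

*(ii) If $L(\theta^*)=0$, then IGD converges to a zero of $L$ from every point near $\theta^*$. The same holds for GD if $\alpha S(\theta^*)<2$.*

*Proof.* The loss is real analytic. In this proof, constants may depend on the problem and on $\alpha$.

**(i)** Let $\mathcal T(\theta)=\theta-\alpha\nabla L(\theta)$. We first show that $\det D\mathcal T$ is not identically zero. Set the $m$ biases of the last hidden layer equal to $b$, and all other parameters to zero. Put $\eta=\operatorname{sech}^2b$.

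The output-layer block of the Hessian then has rank one, with nonzero eigenvalue $2d(m+1-m\eta)$. The hidden-parameter block vanishes, and the mixed block is $O(\eta)$. So one eigenvalue is $2d(m+1-m\eta)+O(\eta^2)$ and the others are $O(\eta)$. For small $\eta>0$, none equals $1/\alpha$.

By analyticity, $\mathcal T$ is a local diffeomorphism outside a null set. Preimages of null sets under $\mathcal T$ are therefore null.

Now let $\theta^*$ be a critical point with $\lambda>2/\alpha$, and put $A=D\mathcal T(\theta^*)$. Split the parameter space orthogonally as $P_+\oplus P_-$. The eigenvalues of $A$ have modulus at most $1$ on $P_-$, and at least $1+4\epsilon$ on $P_+\ne\{0\}$, for some $\epsilon>0$. Choose an open ball about $\theta^*$ on which $\mathcal T-A$ is $\epsilon/2$-Lipschitz.

Suppose that two distinct points of the ball have a difference $e$ with $|e_+|\ge|e_-|$. The difference $\tilde e$ of their images satisfies

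$$|\tilde e_+|\ge(1+3\epsilon)|e_+|,\qquad|\tilde e_-|\le(1+\epsilon)|e_+| .$$

By iteration, their orbits cannot both stay in the ball. The points whose orbits stay in the ball thus lie on a Lipschitz graph over a subset of $P_-$, which is a null set. Countably many such balls cover all critical points with $\lambda>2/\alpha$. Taking preimages under all iterates of $\mathcal T$ proves (i).

**(ii)** Put $L_n=L(\theta_n)$ and $d_n=|\theta_{n+1}-\theta_n|$. While $\theta_n$ lies in a small ball about $\theta^*$, both methods satisfy

$$L_n-L_{n+1}\ge c\,d_n^2,\qquad|\nabla L(\theta_{n+1})|\le Cd_n .$$

For IGD, this follows from minimality in (2). For GD, it follows from Taylor's formula and $\alpha\lambda(\theta^*)<2$.

The Łojasiewicz inequality for analytic functions gives $L^\vartheta\le C|\nabla L|$ near $\theta^*$, for some $\vartheta\in(0,1)$. If $L_n=0$, the iteration is stationary. Otherwise, for $n\ge1$, concavity gives

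$$L_n^{1-\vartheta}-L_{n+1}^{1-\vartheta}\ge c\,d_n^2/d_{n-1}.$$

Hence $2d_n\le d_{n-1}+C(L_n^{1-\vartheta}-L_{n+1}^{1-\vartheta})$. The length of the path up to its first exit from the ball is therefore at most $2d_0+CL_0^{1-\vartheta}$, where $d_0\le C\sqrt{L_0}$.

If $\theta_0$ is close enough to $\theta^*$, there is no exit and the path has finite length. Its limit is a critical point, which has zero loss by the Łojasiewicz inequality. ∎

## D Proof of Theorem 4

The upper bound follows from Theorem 2. Part (a) follows from Theorem 1(a) and $\|u_\theta''\|_{L^2}\ge\|f\|_{L^2}-\rho$.

For the other parts, let $Q=(1/4,3/4)^d$. Every $v\in H^2(\Omega)$ satisfies

$$\|v\|_{H^2(Q)}\le C\|v\|_E . \tag{16}$$

To see this, solve $\Delta\varphi=v$ with $\varphi\in H_0^1(\Omega)$. Since $\Omega$ is convex, $\|\varphi\|_{H^2}\le C\|v\|_{L^2}$ (Grisvard 1985). Green's formula gives

$$\|v\|_{L^2}^2=\int_\Omega\varphi\,\Delta v+\int_{\partial\Omega}v\,\partial_n\varphi\le C\|v\|_{L^2}\|v\|_E .$$

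The interior estimate $\|v\|_{H^2(Q)}\le C(\|\Delta v\|_{L^2}+\|v\|_{L^2})$ now yields (16).

Fix a nonzero real function $\chi\in C_c^\infty(Q)$. Put $\mathbf k=(K,\dots,K)$ and

$$\mathcal I=\int\chi^2\,\partial_1u_\theta\,e^{-i\mathbf k\cdot x}\,dx .$$

For large $K$, the oscillatory part of $u_K$ contributes a term of modulus at least $cK$. By (16) and one integration by parts, $u_0+(u_\theta-u_K)$ contributes at most $C(1+\rho)/K$. If $\rho/K^2$ is small enough, we obtain

$$|\mathcal I|\ge cK,\qquad\|\Delta u_\theta\|_{L^1(Q)}\ge cK^2, \tag{17}$$

where the second bound is the triangle inequality.

**Part (b).** Here $h_j=\tanh(w_jx+b_j)$. By (4), (5) and (7),

$$\sum_j\int_0^1|a_jh_j'|\le CS . \tag{18}$$

Put $v_j=\int_Q|a_jh_j'|$. For $W=1,2,4,\dots$, consider the neurons with $W\le1+|w_j|<2W$. We claim that they satisfy

$$\sum_jv_j\le CS/W^2 . \tag{19}$$

For $W<16$, this follows from (18). For $W\ge16$, let $x_j=-b_j/w_j$ be the center of neuron $j$.

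First suppose that $x_j\notin[1/8,7/8]$. Translate $Q$ by $1/8$ towards $x_j$ and use $e^{-2|z|}\le\operatorname{sech}^2z\le4e^{-2|z|}$. This gives $v_j\le4e^{-W/8}\int_0^1|a_jh_j'|$. By (18), these neurons satisfy (19).

For the remaining neurons, put $\ell=1/W$ and $\mathcal Dg(x)=g(x+\ell)-2g(x)+g(x-\ell)$. Cauchy–Schwarz gives $|\mathcal Dg(x)|\le\ell^{3/2}\|g''\|_{L^2}$. Applying this to unit projections of $h$ and $\delta$ yields

$$\sum_j|\mathcal Dh_j(x)|\,|\mathcal D\delta_j(x)|\le\ell^3S\qquad(\ell\le x\le1-\ell).$$

The integral of the $j$th summand over $[x_j-\ell,x_j+\ell]$ is at least $c\ell|a_j|$. Indeed, after rescaling, it equals $\ell|a_j|$ times a positive continuous function of $|w_j|\ell\in[1/2,2]$. Integrating the last display therefore gives $\sum|a_j|\le C\ell^2S$ over these neurons. Since $v_j\le2|a_j|$, this proves (19).

We have $|\tanh^{(n)}|\le C\tanh'$ for $1\le n\le4$. Integrating by parts either zero or three times shows that neuron $j$ contributes at most $Cv_j\min\{1,(1+|w_j|)^3/K^3\}$ to $|\mathcal I|$. By (17) and (19),

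$$cK\le CS\sum_WW^{-2}\min\{1,W^3/K^3\}\le CS/K^2 .$$

**Part (c).** Let $p$ be $h$ or $\delta$. By (5) and (16), every unit projection of $p$ has $H^2(Q)$-norm at most $C\sqrt S$. The vector-valued Fourier transforms therefore satisfy

$$|\widehat{\chi p}(\omega)|\le\frac{C\sqrt S}{(1+|\omega|)^2},\qquad|\widehat{\chi\,\partial_1p}(\omega)|\le\frac{C\sqrt S}{1+|\omega|}.$$

By (4),

$$\chi^2\partial_1u_\theta=(\chi\delta)\cdot(\chi\,\partial_1h)-\tfrac12(\chi h)\cdot(\chi\,\partial_1\delta).$$

Taking the Fourier transform at $\mathbf k$ and using (17), we get

$$cK\le CS\int_{\mathbb R^2}\frac{d\omega}{(1+|\omega|)^2(1+|\mathbf k-\omega|)}\le CS\,\frac{\log K}{K}.$$

**Part (d).** Split the neurons of the last hidden layer into two sets. Let $\mathcal A$ contain those for which the mean of $h_j^2$ over $Q$ is at most $1/2$. Let $\mathcal B$ contain the rest, and put $n=|\mathcal B|$.

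For $j\in\mathcal A$, we have $|a_j|\le2|Q|^{-1}|\int_Q\delta_j|$. By (5) and (16), the vector $\int_Q\delta$ has length at most $C\sqrt S$. Hence $\sum_{\mathcal A}a_j^2\le CS$, and (5) gives

$$\Big\|\Delta\sum_{j\in\mathcal A}a_jh_j\Big\|_{L^2}\le CS .$$

Define $\nu$ by $\sigma=8/(\nu+2)$, so that $\nu>\max\{4,d\}$. For $k=0,1,2$, the $i$th singular value of the embedding $H^2(Q)\to H^k(Q)$ is at most $Ci^{-(2-k)/d}$ (Edmunds and Triebel 1996).

For $p\in\{h,\delta\}$, the map $v\mapsto\sum_{\mathcal B}v_jp_j$ from $\mathbb R^n$ to $H^2(Q)$ has norm at most $C\sqrt S$. Composing it with the embedding and taking the Hilbert–Schmidt norm gives

$$\sum_{j\in\mathcal B}\|p_j\|_{H^k(Q)}^2\le CS\sum_{i\le n}i^{-2(2-k)/\nu}\le CS\,n^{1-2(2-k)/\nu}. \tag{20}$$

For $p=h$ and $k=0$, the left side is at least $n|Q|/2$. Thus $n\le CS^{\nu/4}$.

The divergence of (4) is

$$a_j\Delta h_j=\delta_j\Delta h_j+\tfrac12\nabla\delta_j\cdot\nabla h_j-\tfrac12h_j\Delta\delta_j .$$

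Sum this over $\mathcal B$ and apply Cauchy–Schwarz with (20). The $L^1(Q)$-norm of the sum is at most $CSn^{1-2/\nu}$. Since $S\ge1$, inequality (17) gives

$$cK^2\le CS+CSn^{1-2/\nu}\le CS^{(\nu+2)/4}.$$

Therefore $S\ge cK^\sigma$. ∎
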